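# Silhouette Weighting Drives $k$-means Centroids into the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-Sil is a variant of $k$-means that weights each point by $e^{\tau s}$, where $s$ is its centroid-based silhouette, in order to limit the influence of outliers and ambiguous points. We ask how this weighting divides the centroids between the bulk and the tails of a distribution, and find that it favors the tails. For population K-Sil with a density $p$ on the line, we identify a critical tail index $\gamma_c(\tau)\in[\tau/2+9/4,\ \tau/2+3]$, which exceeds the $k$-means value $3$ at every positive temperature. For lighter tails, the centroids of all fixed points become distributed as $p^{\alpha(\tau)}$ when $k\to\infty$, with an explicit exponent that decreases from $1/3$ to $0$. For heavier tails, which include laws of finite variance, each bounded set holds a bounded number of centroids, and the squared error stays away from zero however large $k$ is. On a half-line with tail index below $1/\alpha$, this escape occurs within $O(k)$ iterations from every initialization, also under adaptive temperatures. A one-step calculation on graded lattices gives an exponent of order $1/\tau$ in every dimension.

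## 1 Introduction

The mean update of $k$-means [4] gives an outlier the same weight as a typical point. Instance-weighted variants try to correct this. In K-Sil, introduced by Semoglou, Likas and Pavlopoulos [1], a point at distance $a$ from its centroid and $b$ from the nearest other centroid receives the weight $\exp\{\tau(1-a/b)\}$. Raising the temperature $\tau$ concentrates each update on the core of its cluster, so one expects the centroids to move toward dense regions.

The analysis in [1] concerns well-separated clusters whose labels never change. It therefore does not describe how centroids pass from one region of the data to another. This leaves a basic question:

*When K-Sil is given more centroids, does it spend them on the bulk of the data or on the outliers?*

On the line, it spends a larger share on the outliers than $k$-means does, and it can spend all but boundedly many on them. Two effects act on a centroid. Unequal distances to its neighbors push it toward the wider gap, and the slope of the density pulls it toward the bulk. Concentrating the weights near the centroid weakens the second effect more than the first.

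We prove three results. Theorem 1 gives a sharp dichotomy for all fixed points: the centroids either follow an explicit power of the density or escape along a geometric progression. Theorem 2 shows that the iteration itself produces the escape, with no assumption on the initialization or on convergence. Theorem 3 computes the local exponent on lattices in any dimension. No separation or log-concavity is assumed.

## 2 Related work

**Silhouette weighting.**

The silhouette is due to Rousseeuw [2], and its centroid-based form is studied in [3]. The algorithm, its adaptive temperature and a local convergence theorem are from [1]. We know of no earlier result on how K-Sil distributes its centroids.

**High-resolution quantization.**

Optimal quantizers of order $r$ in $\mathbb R^d$ have asymptotic point density proportional to $p^{d/(d+r)}$ [5–7]. Finer one-dimensional results appear in [8]. For a density with tails $|x|^{-\gamma}$, $\gamma>3$, Pagès and Sagna [9] show that the outermost optimal $k$-means centroid lies at distance $k^{3/(\gamma-3)+o(1)}$. Blanchard, Jaffe and Zhivotovskiy [10] show that $k$-means centroids can diverge when the variance is infinite. These results concern minimizers of an objective, and no objective is known for K-Sil. The escape found here occurs at finite variance, and its radius is exponential in $k$.

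**Magnification laws.**

Power laws for codebook densities have been derived by formal continuum expansions for self-organizing maps and modified learning rules [11, 12]. The expansion in L.2 below follows that idea. Such an expansion does not determine what happens in the tails, and Proposition 1 shows that the threshold it suggests is not exact. We also borrow the barrier method for parabolic equations, and the conformal lattices of [13].

## 3 Methodology

### 3.1 Data and notation

We work with a data density $p$ in place of a sample. Given distinct centroids $\mu=(\mu_1,\dots,\mu_k)$, $k\ge2$, let $C_j$ be their Voronoi cells. Let $a(x)$ and $b(x)$ be the distances from $x$ to the nearest and second-nearest centroid. The squared error is $\mathrm{SSE}(\mu)=\int a^2p$.

### 3.2 Instance weights and centroid update

The factor $e^\tau$ in the weights cancels, so the K-Sil update is

$$H_j(\mu,\tau)=\frac{\int_{C_j}x\,e^{-\tau a(x)/b(x)}p(x)\,dx}{\int_{C_j}e^{-\tau a(x)/b(x)}p(x)\,dx}.$$

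At $\tau=0$ this is Lloyd's update. A *fixed point* satisfies $H(\mu,\tau)=\mu$. The adaptive rule of [1] changes $\tau$ only when the mean silhouette changes, so its stationary states are fixed points in this sense.

On the line, order the centroids and let $h_j=\mu_{j+1}-\mu_j$ be the *gaps*, with $h_0=h_k=\infty$. The update preserves the order. A centroid at $x$ with left gap $\ell$ and right gap $r$ has the kernel and force

$$K_{\ell,r}(y)=\exp\Big\{\frac{-\tau|y|}{\min(\ell+y,\ r-y)}\Big\}\mathbf 1\{-\ell/2<y<r/2\},\qquad F_x(\ell,r)=\int yK_{\ell,r}(y)\,p(x+y)\,dy .$$

The displacement $H_j-\mu_j$ has the sign of $F_{\mu_j}(h_{j-1},h_j)$.

### 3.3 Allocation exponent and critical tail index

Put $w(u)=e^{-\tau u/(1-u)}$ and $M_i=\int_0^{1/2}u^iw(u)\,du$. The *allocation exponent* is

$$\alpha=\alpha(\tau)=M_2/M_1 .$$

Next, take the density $x^{-g}$ and a centroid at $1$ with neighbors $1/q$ and $q$. The force on it is

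$$G(q,g)=\int yK_{1-1/q,\;q-1}(y)\,(1+y)^{-g}\,dy .$$

This is strictly decreasing in $g$, because $y\log(1+y)>0$ for $y\neq0$. The *critical tail index* is

$$\gamma_c(\tau)=\sup\{g:\ G(q,g)>0\text{ for some }q>1\}.$$

Thus $g<\gamma_c$ means that some geometric progression of centroids is pushed outward.

## 4 Theoretical Analysis

We state the assumptions, lemmas and theorems here. All proofs are in Appendix A.

### 4.1 Fixed points

**A.1 (Tail index).** The density $p$ is positive and $C^1$ on $I=\mathbb R$ or $I=[0,\infty)$, and vanishes elsewhere. With $\psi=\log p$, we have $-x\psi'(x)\to\gamma\in(3,\infty]$ as $|x|\to\infty$ in $I$. In particular, the variance is finite. Centroids lie in $I$.

**L.1 (Comparison).**

(a) $F_x(\ell,r)$ is nondecreasing in $r\in[\ell,\infty]$ and nonincreasing in $\ell\in[r,\infty]$.

(b) If $f_1,f_2>0$ and $f_1/f_2$ is nondecreasing on the cell, then $\int yK_{\ell,r}f_1\ge\frac{f_1(0)}{f_2(0)}\int yK_{\ell,r}f_2$.

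(c) For finite $\ell,r\ge0$, not both zero, $\int yK_{\ell,r}\big/\int K_{\ell,r}=c\,(r-\ell)$ for some $c\in(0,1/4]$.

**L.2 (Small cells).** Consider a sequence along which $\varepsilon\downarrow0$, $\ell,r\to1$, $\tau$ converges, and $f>0$ satisfies $(\log f)'=\varepsilon(\beta+o(1))$ uniformly on the cell. Then, with the constants evaluated at the limiting temperature,

$$\frac{\int yK_{\ell,r}f}{\int K_{\ell,r}f}=\frac{M_1}{M_0}\big(r-\ell+\alpha\beta\varepsilon\big)+o(|r-\ell|+\varepsilon).$$

**L.3 (Bounds on the constants).** The exponent $\alpha$ is strictly decreasing, $\alpha(0)=1/3$, and

$$\frac\tau2+\frac94\ \le\ \frac1{\alpha(\tau)}\ \le\ \gamma_c(\tau)\ \le\ \frac\tau2+3 .$$

Hence $\gamma_c(0)=3$, and $\gamma_c(\tau)>3$ for $\tau>0$.

**L.4 (Small gaps propagate).** Assume A.1 and fix $\tau$. Suppose that the $n$th member of a sequence of fixed points has a gap of length $\delta_n\to0$, and that these gaps stay in a bounded set. Then there are $c_n\asymp\delta_n$ with the following property. On each compact interval $J\subset I$, every point is within $O(\delta_n)$ of a centroid, and $h_j\,p(\mu_j)^\alpha=c_n(1+o(1))$ uniformly over $\mu_j\in J$.

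**L.5 (Isolated centroids move inward).** Assume A.1 and fix $\tau$. There are $X>0$ and $\lambda\in(0,1)$ such that $F_x(\ell,r)<0$ whenever $x\ge X$, $\ell\ge\lambda x$ and $r\in[0,\infty]$. If $I=\mathbb R$, the mirror statement also holds.

**Theorem 1 (Allocation dichotomy).** Assume A.1 and fix $\tau\ge0$. Fixed points exist for every $k\ge2$.

**(i)** (light tails) Let $\gamma>\gamma_c(\tau)$ and $Z=\int p^{\alpha}$. Along every sequence of fixed points with $k\to\infty$, the measures $\frac1k\sum_j\delta_{\mu_j}$ converge weakly to the law with density $p^{\alpha}/Z$. Moreover, $k\,h_j\,p(\mu_j)^\alpha\to Z$ uniformly over the centroids in any bounded set, and $\mathrm{SSE}(\mu)\to0$.

**(ii)** (heavy tails) Let $\gamma<\gamma_c(\tau)$. There are $c,C>0$, depending only on $p$ and $\tau$, such that every fixed point, for every $k$, satisfies $h_j\ge c(1+|\mu_j|)$ for all $j$. Consequently, for all $R\ge0$,

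$$\#\{j:|\mu_j|\le R\}\le C\log(2+R),\qquad \max_j|\mu_j|\ge e^{k/C}-2,\qquad \mathrm{SSE}(\mu)\ge 1/C .$$

Standard $k$-means is always in case (i) under A.1. In that case K-Sil allocates centroids like an optimal quantizer of order $1/\alpha-1\in[\tau/2+5/4,\ \tau/2+2]$. Raising the temperature therefore moves the allocation toward that of $k$-center clustering, whose objective is set by the worst-served point.

One might expect the escape to begin exactly when $p^\alpha$ stops being integrable, at $\gamma=1/\alpha$. It can begin earlier.

**Proposition 1.** For all sufficiently small $\tau>0$, we have $\gamma_c(\tau)>1/\alpha(\tau)$.

### 4.2 Iterates under adaptive temperature

**A.2 (Temperature range).** The iterates are $\mu_{t+1}=H(\mu_t,\tau_{t+1})$, where the $\tau_t$ lie in a fixed interval $[\tau_{\min},\bar\tau]$ and $\gamma<1/\alpha(\tau_{\min})$. The temperatures are otherwise arbitrary and may depend on the past, as under the rule of [1].

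**L.6 (Moving barrier).** Assume A.1 and A.2. There are $\varepsilon\in(0,1)$ and an increasing function $\zeta$ on $\mathbb R$, with $\zeta(0)=0$ and $\zeta(u)\ge e^u-1$ for $u\ge0$, such that the following holds. If $u\ge-\varepsilon$, $j\ge2$ and

$$\mu_{j-1}\ge\zeta(u-\varepsilon),\qquad\mu_j\ge\zeta(u),\qquad\mu_{j+1}\ge\zeta(u+\varepsilon),$$

where $\mu_{k+1}=\infty$, then $H_j(\mu,\tau)\ge\zeta(u+\varepsilon^3)$ for all $\tau\in[\tau_{\min},\bar\tau]$.

**Theorem 2 (Escape from every initialization).** Assume A.1 and A.2. There are $\varepsilon,c>0$, depending only on $p$, $\tau_{\min}$ and $\bar\tau$, such that for every $k$ and all distinct initial centroids, the bounds

$$\#\{j:0\le\mu_{t,j}\le R\}\le1+\varepsilon^{-1}\log(1+R)\quad(R\ge0),\qquad \mathrm{SSE}(\mu_t)\ge c$$

hold **(i)** for every $t\ge k/\varepsilon^2$ if $I=[0,\infty)$, and **(ii)** for infinitely many $t$ if $I=\mathbb R$.

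This includes initialization at the optimal $k$-means solution, whose error is $O(k^{-2})$ [7].

### 4.3 Higher dimensions

For $d\ge2$, no single exponent governs all fixed points, even for $k$-means. For a product density, products of one-dimensional fixed points have exponent $1/3$, whereas optimal configurations have exponent $d/(d+2)$. We therefore study configurations whose cells vary in size but keep their shape.

**A.3 (Graded lattice).** The lattice $\Lambda\subset\mathbb R^d$ has full rank and shortest vectors of length $1$. Only scalar matrices commute with its orthogonal symmetry group, as is the case for $\mathbb Z^d$, $A_d$, $D_4$ and $E_8$. The map $f$ is smooth, injective and conformal near the closed unit ball. The centroids are $f(\varepsilon v)$ for $v\in\Lambda$, $|\varepsilon v|\le1$. The density $p$ is positive and $C^1$ near $x_0=f(0)$.

The local density of centroids is proportional to $\varrho$, where $\varrho\circ f=|\det Df|^{-1}$.

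Let $\pi_\tau(d\theta)=\tau e^{-\tau\theta}d\theta+e^{-\tau}\delta_1$ on $(0,1]$. For a unit vector $\omega$, let $z=z(\omega,\theta)$ be the point in direction $\omega$ of the Voronoi cell of $0$ in $\Lambda$ at which $a/b=\theta$. Let $v$ be the nonzero lattice point nearest to $z$, and put

$$\chi=\frac{(z\cdot v)\,|z-v|^2}{|z|^2\;v\cdot(v-z)} .$$

Write $\bar\chi$ for the average of $\chi$ under the measure $|z|^{d+2}\,d\omega\,\pi_\tau(d\theta)$.

**Theorem 3 (Local exponent).** Under A.3, one update moves the centroid $x_0$ by

$$C\varepsilon^2\big(\alpha_\Lambda\nabla\log p-\nabla\log\varrho\big)(x_0)+o(\varepsilon^2),\qquad\alpha_\Lambda(\tau)=\frac d{d+2}\cdot\frac2{1+\bar\chi},$$

as $\varepsilon\to0$, where $C>0$. We have $\alpha_\Lambda(0)=d/(d+2)$ and $\alpha_\Lambda(\tau)\asymp1/\tau$ as $\tau\to\infty$. For $\mathbb Z^2$, $A_2$, $A_3$, $D_4$ and $E_8$, we have $\alpha_\Lambda(\tau)<d/(d+2)$ at every $\tau>0$.

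## 5 Examples

**Gaussian data.** Gaussian mixtures have $\gamma=\infty$, so Theorem 1(i) applies at every temperature. For $N(0,1)$ the centroids are asymptotically $N(0,1/\alpha)$. This variance is $3$ for $k$-means, and about $3.30$ and $3.67$ at the initial temperatures $\tau=1$ and $\tau=2$ used in [1].

**Contamination.** Add any positive proportion of a Student $t_\nu$ law, $\nu>2$, to a Gaussian mixture. Then $\gamma=\nu+1$. By L.3, case (ii) holds if $\tau>2\nu-5/2$ and case (i) holds if $\tau<2\nu-4$. Arbitrarily little $t_3$ contamination thus causes escape for $\tau>3.5$. Since $1/\alpha(2)>3.5$, contamination by $t_{2.5}$ does so at $\tau=2$.

**Adaptive temperature.** For every $\tau_{\min}>0$, Theorem 2(i) applies to the finite-variance densities $p\propto(1+x)^{-\gamma}$ with $3<\gamma<1/\alpha(\tau_{\min})$. No bounded schedule that respects a positive lower bound avoids the escape on this family.

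## 6 Conclusion

Silhouette weights reduce the influence of peripheral points within each cluster, yet they increase the share of centroids given to sparse regions. Below the critical tail index, additional centroids cannot drive the squared error to zero.

These results concern the population update with many centroids, so they do not conflict with the experiments of [1], where $k$ is near the number of classes. The outer cells in Theorem 1(ii) have exponentially small probability, and a sample must be exponentially large in $k$ to populate them. We leave open the joint limit in $k$ and the sample size, the critical case $\gamma=\gamma_c$, the iterates for $1/\alpha\le\gamma<\gamma_c$, and a global version of Theorem 3.

## Appendix A. Theoretical results

We use the scaling $K_{m\ell,mr}(my)=K_{\ell,r}(y)$ freely. Since $e^{-\tau\rho}\mathbf 1\{\rho<1\}=\int\mathbf 1\{\rho<\theta\}\,\pi_\tau(d\theta)$, the kernel $K_{\ell,r}$ is the $\pi_\tau$-mixture of the indicators of the intervals $(-\ell_\theta,r_\theta)$, where

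$$\frac1{\ell_\theta}=\max\Big\{\frac{1+\theta}{\theta\ell},\frac{1-\theta}{\theta r}\Big\},\qquad\frac1{r_\theta}=\max\Big\{\frac{1+\theta}{\theta r},\frac{1-\theta}{\theta\ell}\Big\}.\tag{1}$$

At $\theta=1$ the interval is the whole cell. If one gap is zero, only this interval is nonempty.

For finite positive gaps, let $\tilde K(y)$ equal $w(y/r)$ on $[0,r/2)$, $w(-y/\ell)$ on $(-\ell/2,0)$, and zero elsewhere. Then $K\le\tilde K$, and the two differ only between $0$ and $(r-\ell)/2$.

**Proof of L.1 (Comparison).**

(a) For $r\ge\ell$, the kernel does not depend on $r$ where $y<0$, and it is nondecreasing in $r$ where $y>0$. The second claim is symmetric.

(b) The function $y\big(f_1-\frac{f_1(0)}{f_2(0)}f_2\big)$ is nonnegative.

(c) The kernel is even if $r=\ell$, so by symmetry assume $r>\ell$. By (1), $\ell_\theta=\theta\ell/(1+\theta)\le r_\theta\le\theta r/(1+\theta)$. Every interval therefore has its midpoint in $[0,(r-\ell)/4]$. The interval for $\theta=1$ has positive weight and midpoint $(r-\ell)/4$. ∎

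**Proof of L.2 (Small cells).**

Normalize $f(0)=1$, so that $f(y)=1+\varepsilon\beta y+o(\varepsilon)$. Comparison with $\tilde K$ gives

$$\int yK=M_1(r^2-\ell^2)+O((r-\ell)^2),\qquad\int y^2K\to2M_2,\qquad\int Kf\to2M_0 .$$

Hence $\int yKf=2M_1(r-\ell)+2M_2\beta\varepsilon+o(|r-\ell|+\varepsilon)$. Divide by $\int Kf$. ∎

**Proof of L.3 (Bounds on the constants).**

The number $\alpha$ is the mean of a variable $U$ with density proportional to $uw(u)$ on $[0,1/2]$. Thus $\alpha(0)=1/3$ and $\alpha'=-\mathrm{Cov}(U,U/(1-U))<0$.

Compare this density with the one proportional to $u(1-3u/2)^{2\tau/3}$ on $[0,2/3]$, whose mean is $4/(2\tau+9)$. The ratio of the first to the second is nonincreasing, because $(1-u)^2\le1-3u/2$ on $[0,1/2]$. Hence $\alpha\le4/(2\tau+9)$.

Rescale the cell in $G(q,g)$ by $\varepsilon=1-1/q$. The gaps become $1$ and $q$, and L.2 applies with $\beta=-g$. As $q\downarrow1$, $G$ has the sign of $1-\alpha g+o(1)$. This gives $\gamma_c\ge1/\alpha$.

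For the upper bound, let $\ell=1-1/q$, $r=q-1$ and $\delta=(q-1)/(q+1)$. Replacing $K$ by $\tilde K$ can only increase $G$, and the result is $T(r)-T(-\ell)$, where

$$T(m)=m^2\int_0^{1/2}u\,w(u)(1+mu)^{-g}\,du .$$

The substitution $v=(2+m)u/(1+mu)$ gives $T(m)=\big(\frac m{2+m}\big)^2\,\Phi\big(\frac2{2+m}\big)$, where

$$\Phi(\sigma)=\int_0^1v\,(1-v+\sigma v)^{g-3}\exp\Big\{\frac{-\tau\sigma v}{2-2v+\sigma v}\Big\}\,dv .$$

Therefore

$$G(q,g)\le T(r)-T(-\ell)=\delta^2\big[\Phi(1-\delta)-\Phi(1+\delta)\big].\tag{2}$$

For $g=3+\tau/2$, the logarithmic derivative of the integrand of $\Phi$ with respect to $\sigma$ is

$$\tau v\Big[\frac1{2(1-v+\sigma v)}-\frac{2(1-v)}{(2-2v+\sigma v)^2}\Big]\ge0,$$

since $(2A+B)^2\ge4A(A+B)$ with $A=1-v$ and $B=\sigma v$. So $G(q,3+\tau/2)\le0$ for all $q>1$. ∎

**Proof of L.4 (Small gaps propagate).**

Enlarge $J$ to contain the given gaps. Consider a centroid $\mu_j\in J$ for which $\delta=\min(h_{j-1},h_j)$ is small and $\mu_j-\delta\in I$. The last condition is automatic unless $j=1$ and $I=[0,\infty)$.

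Fix $C>\alpha\max_J|\psi'|$. After rescaling by $\delta$, L.2 gives

$$F_{\mu_j}(\delta,\delta+C\delta^2)>0>F_{\mu_j}(\delta+C\delta^2,\delta)$$

for small $\delta$. This is uniform on $J$, because L.2 applies along every convergent subsequence. The actual force is zero, so by L.1(a) both gaps are below $\delta+C\delta^2$. We can then apply L.2 to the actual cell, and obtain $h_j/h_{j-1}=1-\alpha\psi'(\mu_j)\delta+o(\delta)$. Equivalently,

$$\log\big(h_jp(\mu_j)^\alpha\big)-\log\big(h_{j-1}p(\mu_{j-1})^\alpha\big)=o(\delta).\tag{3}$$

Let $c_n$ be the value of $h_ip(\mu_i)^\alpha$ at the given gap. For $\eta\in(0,1)$, choose $\delta_\eta\le1$ so that the error in (3) is at most $\eta\delta$ when $\delta\le\delta_\eta$. Apply (3) successively, starting at the given gap and moving in either direction through $J$. By induction, the accumulated error is at most $\eta(|J|+1)$. Every gap reached is therefore $O(\delta_n)$, which is below $\delta_\eta$ for large $n$, and the induction continues.

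The induction stops only on leaving $J$, or at $j=1$ on the half-line with $\mu_1<h_1=O(\delta_n)$. Since $\eta$ is arbitrary, both claims follow. ∎

**Proof of L.5 (Isolated centroids move inward).**

Fix $g\in(3,\gamma)$ and choose $X$ so that $-x\psi'(x)\ge g$ for $x\ge X/2$. Rescale the centroid to $x=1$ and discard the negative contribution from $y<-1/2$. By the pointwise inequality behind L.1(b), it suffices to show that

$$E_g(\ell,r)=\int_{-1/2}^\infty yK_{\ell,r}(y)(1+y)^{-g}\,dy<0\qquad\text{for }\ell\ge\lambda .$$

For $0<l\le1/2$ and $m>0$,

$$\int_{-l}^my(1+y)^{-3}dy=\tfrac12\big[(1/m+1)^{-2}-(1/l-1)^{-2}\big],$$

which is nonpositive when $1/l-1/m\le2$. By (1), $1/\ell_\theta-1/r_\theta\le2/\ell$. So for $\ell\ge1$ the condition holds with $l=\min(\ell_\theta,1/2)$ and $m=r_\theta$. It follows that $E_g<E_3\le0$ on $[1,\infty]\times[0,\infty]$, the case $r=0$ being immediate.

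By dominated convergence, $E_g$ is continuous on the compact set $[1/2,\infty]\times[0,\infty]$. It is therefore negative for all $\ell\ge\lambda$, for some $\lambda<1$. ∎

**Proof of Theorem 1 (Allocation dichotomy).**

*Existence.* Take $X,\lambda$ from L.5 and $R>X(1-\lambda)^{-k}$. Let $P$ be the compact convex set of tuples $\mu_1\le\dots\le\mu_k$ in $I\cap[-R,R]$. The kernel formula extends $H$ continuously to $P$, provided that we set $H_j=\mu_j$ when the $j$th cell meets $I$ in a single point. Clip each $H_j$ to $[-R,R]$. By Brouwer's theorem, the clipped map has a fixed point $\mu\in P$.

Every $\mu_j\ge X$ satisfies $H_j\ge\mu_j$. By L.5 it has $h_{j-1}<\lambda\mu_j$, that is,

$$j>1\quad\text{and}\quad\mu_{j-1}>(1-\lambda)\mu_j.\tag{4}$$

If $\mu_k=R$, iterating (4) gives a contradiction at $j=1$. Similarly $\mu_1\ne-R$. Hence $H(\mu,\tau)=\mu$. If some centroids coincided, the last of them would have left gap $0$ and a positive right gap, and would move to the right. So the centroids are distinct.

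Note that (4) holds at every fixed point. Below we treat the right tail. The left tail, if there is one, is symmetric.

*(i) Light tails.* Fix $g\in(\gamma_c,\gamma)$, so that $\alpha g>1$ by L.3. Enlarge $X$ so that $-x\psi'\ge g$ for $|x|\ge X$. For $\mu_j\ge X$ put $e_j=h_j/\mu_j$. By (4), $e_j\le e^*:=\lambda/(1-\lambda)$ when $j<k$. Define

$$Q(e,\kappa)=\int yK_{e/(1+e),\;e(1+\kappa e)}(y)\,(1+y)^{-g}\,dy .$$

With $\kappa_0=(\alpha g-1)/2$, L.2 gives $Q(e,\kappa_0)<0$ for all $e$ below some $e'>0$. On $[e',e^*]$ we have $Q(e,0)=G(1+e,g)<0$. By compactness and L.1(a), there is $\kappa_1\in(0,\kappa_0]$ with $Q(e,\kappa_1)<0$ for all $e\in(0,e^*]$.

Let $\mu_{j-1}\ge X$ and $e=e_{j-1}$. We claim that $e_j>e(1+\kappa_1e)$. If $h_j<h_{j-1}$, then $F_{\mu_j}(h_{j-1},h_j)\le F_{\mu_j}(h_j,h_j)<0$, because $p$ is strictly decreasing on the cell. If $h_j\ge h_{j-1}$ and $e_j\le e(1+\kappa_1e)$, then L.1(a) and (b) bound the force above by a positive multiple of $Q(e,\kappa_1)<0$. Both cases contradict stationarity, which proves the claim.

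Thus $1/e_{j-1}-1/e_j\ge\kappa:=\kappa_1/(1+\kappa_1e^*)$. Summing up to $1/e_k=0$ gives

$$k-j\le\frac{\mu_j}{\kappa h_j}\qquad\text{whenever }\mu_j\ge X.\tag{5}$$

By (4), the first centroid in $[X,\infty)$, if there is one, lies below $X'=X/(1-\lambda)$. Let $\delta_k$ be the smallest gap with an endpoint in $[-X',X']$. Count the centroids in $[-X,X]$ directly and the others by (5). This gives $k\le C+C/\delta_k$, so $\delta_k\to0$ and L.4 applies.

For fixed $R>X$, a Riemann sum now gives

$$c_k\,\#\{j:|\mu_j|\le R\}\to\int_{-R}^Rp^\alpha .$$

Applying (5) at the first centroid beyond $R$, and its mirror image, gives

$$\limsup_k\ c_k\,\#\{j:|\mu_j|>R\}\le\kappa^{-1}R\,\big(p(R)^\alpha+p(-R)^\alpha\big).$$

Since $p(x)=O(|x|^{-g})$ and $\alpha g>1$, the integral $Z$ is finite and the right side tends to $0$ as $R\to\infty$. Therefore $kc_k\to Z$. The gap asymptotics and the weak convergence follow from L.4. Finally, $a(x)\to0$ pointwise on $I$, and $a(x)\le|x|+1$ for large $k$. Dominated convergence gives $\mathrm{SSE}\to0$.

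*(ii) Heavy tails.* Choose $g\in(\gamma,\gamma_c)$ and $q>1$ with $G(q,g)>0$. Choose $X>0$ so that $-x\psi'\le g$ for $|x|\ge X$.

Suppose that $\mu_{j-1}\ge X$ and $\mu_j\le q\mu_{j-1}$. Write $x=\mu_j$ and $h_{j-1}=mx(1-1/q)$, so that $0<m\le1$. Then

$$F_x(h_{j-1},qh_{j-1})=(mx)^2\int yK_{1-1/q,\;q-1}(y)\,p\big(x(1+my)\big)\,dy .$$

The logarithmic derivative of $y\mapsto p(x(1+my))$ is at least $-gm/(1+my)\ge-g/(1+y)$. By L.1(b) this force is positive, and L.1(a) gives $h_j<qh_{j-1}\le(q-1)\mu_j$.

Thus $j<k$ and $\mu_{j+1}\le q\mu_j$. The same argument applies to $j+1$, then to $j+2$, and so on, which is impossible with finitely many centroids. Hence

$$h_j>(q-1)\mu_j\qquad\text{whenever }\mu_j\ge X.\tag{6}$$

If gaps meeting $[-X,X]$ could be arbitrarily small, L.4 would produce arbitrarily small gaps in $[X,2X]$, contradicting (6). So these gaps have a positive lower bound, uniform over $k$ and over fixed points. They also satisfy $h_j\ge|\mu_j|-X$. Together with (6) and its mirror image, this gives $h_j\ge c(1+|\mu_j|)$ for all $j$.

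Each set $\{2^i\le1+|x|<2^{i+1}\}$ then contains a bounded number of centroids. This proves the counting bound, and taking $R=\max_j|\mu_j|$ gives the bound on the radius. Since $[0,3]$ contains a bounded number of centroids, at least half of $[1,2]$ lies at a distance from all centroids that is bounded below. As $p$ is bounded below on $[1,2]$, so is $\mathrm{SSE}$. ∎

**Proof of Proposition 1.**

Take $g=1/\alpha(\tau)=3+O(\tau)$ in (2). The kernels $K$ and $\tilde K$ differ only on $[0,(r-\ell)/2]$, which has length $O(\delta^2)$. There, $|K-\tilde K|\le\tau y(r-\ell)/\ell^2=O(\delta^2)$. So the inequality in (2) loses $O(\delta^6)$, and

$$G(q,g)=-2\Phi'(1)\,\delta^3-\tfrac13\Phi'''(1)\,\delta^5+O(\delta^6).$$

Since $\alpha g=1$, L.2 gives $G=o(\delta^3)$, so $\Phi'(1)=0$. Differentiating under the integral gives, up to errors $O(\tau^2)$,

$$\Phi'(1)=\frac{g-3}3-2\tau\int_0^1\frac{v^2(1-v)}{(2-v)^2}dv=\frac{g-3}3-(16\log2-11)\tau,$$

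$$\Phi'''(1)=\frac{2(g-3)}5-12\tau\int_0^1\frac{v^4(1-v)}{(2-v)^4}dv=\frac{2(g-3)}5-(384\log2-266)\tau .$$

Eliminating $g$ yields $\Phi'''(1)=\frac15(1264-1824\log2)\tau+O(\tau^2)$. This is negative for small $\tau>0$, because $1824\log2>1264.3$. For such $\tau$ we have $G(q,1/\alpha)>0$ when $q$ is near $1$. Continuity in $g$ completes the proof. ∎

**Proof of L.6 (Moving barrier).**

*Construction.* If $I$ is the half-line, extend $\psi$ to a $C^1$ function on $\mathbb R$. Cells with $j\ge2$ lie in $I$, so this does not affect their updates. Let $B\ge0$ be continuous with compact support, and put $V(x)=(1+x)\exp\int_0^xB$. Then

$$V'+\alpha V\psi'=e^{\int_0^xB}\big[1+(1+x)(B+\alpha\psi')\big].$$

By A.2 and the monotonicity of $\alpha$, there is $X$ such that $1+(1+x)\alpha\psi'$ has a positive lower bound for $x\ge X$ and $\tau\ge\tau_{\min}$. Choose $B\ge|\psi'|$ on $[-1/2,X]$. Then, for some $\kappa>0$,

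$$V'+\alpha(\tau)V\psi'\ge\kappa\qquad\text{on }[-1/2,\infty),\text{ for all }\tau\ge\tau_{\min}.\tag{7}$$

Both $V'$ and $V\psi'$ are continuous and have finite limits at $+\infty$. Let $\zeta$ solve $\zeta'=V(\zeta)$ with $\zeta(0)=0$. It is increasing. Since $V\ge1+x$ on $[0,\infty)$, it satisfies $\zeta(u)\ge e^u-1$ for $u\ge0$.

*Rescaling.* Suppose that the conclusion fails along a sequence $\varepsilon\to0$. Pass to a subsequence on which $\tau$ converges and $z=\zeta(u)$ converges in $[0,\infty]$. Let $\beta_1=\lim V'(z)$ and $\beta_2=\lim V(z)\psi'(z)$. By (7), $\beta_1+\alpha\beta_2\ge\kappa$.

Use the coordinate $v=(x-z)/L$, where $L=\zeta(u)-\zeta(u-\varepsilon)$. Since $(\log\zeta')'=V'(\zeta)$, we have $L=\varepsilon V(z)(1+O(\varepsilon))$, and the three barrier points become

$$-1,\qquad0,\qquad v_*=1+\beta_1\varepsilon+o(\varepsilon).$$

The rescaled density has logarithmic derivative $\varepsilon(\beta_2+o(1))$ on bounded sets. The three centroids become $v_-\ge-1$, $v_0\ge0$ and $v_+\ge v_*$. The updated centroid $\hat v$ satisfies $\hat v<\eta$, where $\eta=(\zeta(u+\varepsilon^3)-z)/L=O(\varepsilon^2)$.

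*Reduction to a nearly regular cell.* Since $\hat v\ge(v_-+v_0)/2$, we have $v_-<\eta$ and $v_0<1+2\eta$. If $v_+>5$, replace it by $5$. This only lowers weights at positions $v\ge2$, so $\hat v<\eta$ remains true.

We may now assume that $(v_-,v_0,v_+)$ converges, with $v_+-v_-\ge1$ in the limit. By dominated convergence and L.1(c), the limit satisfies

$$(1-2c)v_0+c(v_-+v_+)\le0\qquad\text{for some }c\in(0,1/4].$$

The limit is therefore $(-1,0,1)$.

*Conclusion.* Write $v_-=-1+e_-$, $v_0=e_0$ and $v_+=v_*+e_+$, where $e_-,e_0,e_+\ge0$ tend to $0$. With $c_0=M_1/M_0\in(0,1/2)$, L.2 gives

$$\hat v=(1-2c_0)e_0+c_0(e_-+e_+)+c_0(\beta_1+\alpha\beta_2)\varepsilon+o(e_-+e_0+e_++\varepsilon).$$

Hence $\hat v\ge c_0\kappa\varepsilon/2$ eventually. This contradicts $\hat v<\eta=O(\varepsilon^2)$. ∎

**Proof of Theorem 2 (Escape from every initialization).**

(i) Take $\varepsilon$ and $\zeta$ from L.6, and let $u_t=\min\{0,\ \varepsilon^3t-(k-1)\varepsilon\}$. We show by induction on $t$ that

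$$\mu_{t,j}\ge\zeta\big(u_t+(j-1)\varepsilon\big)\qquad\text{for all }j.$$

Centroids are nonnegative, so the inequality is automatic when the argument of $\zeta$ is nonpositive. This covers $t=0$ and $j=1$. In every other case at time $t+1$, we have $j\ge2$ and $u=u_t+(j-1)\varepsilon>-\varepsilon^3$, so L.6 gives the inductive step.

For $t\ge k/\varepsilon^2$ we have $u_t=0$, and hence $1+\mu_{t,j}\ge e^{\varepsilon(j-1)}$. This is the counting bound. The bound on $\mathrm{SSE}$ follows as in Theorem 1(ii).

(ii) Let $m=\limsup_t\#\{j:\mu_{t,j}<0\}$. From some time on, the centroids $m+1,\dots,k$ are nonnegative, and the induction of part (i) applies to them after relabeling. At infinitely many later times they are the only nonnegative centroids. Both bounds hold at those times. ∎

**Proof of Theorem 3 (Local exponent).**

*Expansion.* After a similarity, $f(0)=0$ and $Df(0)=\mathrm{Id}$. Put $\xi=-\nabla\log\varrho(0)/d$. Differentiating $Df^\top Df=|\det Df|^{2/d}\,\mathrm{Id}$ at $0$ determines the second derivatives of $f$, and gives

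$$f_\varepsilon(z):=f(\varepsilon z)/\varepsilon=z+\varepsilon\big((\xi\cdot z)z-\tfrac12|z|^2\xi\big)+O(\varepsilon^2)$$

in $C^1$ on bounded sets. Consequently,

$$\det Df_\varepsilon(z)=1+\varepsilon d\,\xi\cdot z+O(\varepsilon^2),\qquad|f_\varepsilon(z)-f_\varepsilon(v)|=|z-v|\big(1+\tfrac\varepsilon2\,\xi\cdot(z+v)+O(\varepsilon^2)\big).$$

The rescaled cell of $0$ converges to the Voronoi cell of $\Lambda$, so only finitely many $v$ matter. For each of them, the ratio $|z|/|z-v|$ is multiplied by $1-\frac\varepsilon2\,\xi\cdot v+O(\varepsilon^2)$.

Write the weight as the $\pi_\tau$-mixture of the sets $\{a/b<\theta\}$, and pull these back by $f_\varepsilon$. Along a ray, the derivative of $\log(|z|/|z-v|)$ with respect to $\log|z|$ is $v\cdot(v-z)/|z-v|^2$. It has a positive lower bound near the cell, because $z\cdot v\le|v|^2/2$ on the cell. For each $\theta$, the vector $v$ attached to $z(\omega,\theta)$ is unique for almost every $\omega$. In such directions the boundary radius changes by the relative amount

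$$\frac\varepsilon2\,(\xi\cdot v)\,\frac{|z-v|^2}{v\cdot(v-z)}+o(\varepsilon).$$

The relative change is $O(\varepsilon)$ uniformly in $\omega$ and $\theta$, so dominated convergence applies.

We now expand the first moment of each set, divided by $p(0)$. The term of order zero vanishes by central symmetry. The matrices in the first-order terms commute with the symmetries of $\Lambda$, so each equals its trace times $\mathrm{Id}/d$. The moving boundary therefore contributes

$$\frac{\varepsilon\,\xi}{2d}\int|z|^{d+2}\chi\,d\omega .$$

The changes in position, Jacobian and density together contribute

$$\frac{\varepsilon}{d(d+2)}\Big[\nabla\log p(0)+\frac{d+2}2\,\xi\Big]\int|z|^{d+2}\,d\omega .$$

Add the two terms, integrate against $\pi_\tau$, divide by the total weight and undo the scaling. The displacement is a positive multiple of

$$\varepsilon^2\Big[\nabla\log p(0)+\frac{d+2}2(1+\bar\chi)\,\xi\Big]+o(\varepsilon^2),$$

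which is the stated formula.

*Properties of the exponent.* Direct expansion gives

$$\chi-1=\frac{(|v|^2-2z\cdot v)(z\cdot v-|z|^2)}{|z|^2\;v\cdot(v-z)}.\tag{8}$$

The first factor of the numerator vanishes at $\theta=1$ and is positive for $\theta<1$. Since $\pi_0=\delta_1$, we obtain $\alpha_\Lambda(0)=d/(d+2)$.

Let $m(z)$ be the maximum of $z\cdot v_0$ over the shortest vectors $v_0$. From $|z-v|\le|z-v_0|$ and $|v|\ge1$ we get $z\cdot v\ge m(z)$. The shortest vectors span $\mathbb R^d$, because the projection onto their span commutes with the symmetries. Hence $m(z)\asymp|z|\asymp\theta$ and $\chi\asymp1/\theta$. It follows that

$$\bar\chi\asymp\frac{\int\theta^{d+1}\,\pi_\tau(d\theta)}{\int\theta^{d+2}\,\pi_\tau(d\theta)}\asymp\tau\qquad(\tau\to\infty).$$

For the five listed lattices, the Voronoi cell is $\{m\le1/2\}$ and has circumradius at most $1/\sqrt2$ [14, Chs. 4 and 21]. Applying this to the boundary point $z/(2m(z))$ gives $|z|\le\sqrt2\,m(z)$. For $\theta<1$ we also have $|z|<1/\sqrt2$, so $|z|^2<m(z)\le z\cdot v$. By (8), $\chi>1$ for $\theta<1$. Thus $\bar\chi>1$ whenever $\tau>0$. ∎
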